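# The Load Margin Needed for Privacy-Preserving Distributed AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex AC optimal power flow in which zones must agree on their tie-line voltages without a trusted operator. The whole exchange must be $(\epsilon,\delta)$-differentially private with respect to a change of $\beta$ in one load. An exactly feasible schedule then requires a margin against load changes. We determine the size and shape of this margin in the worst case over networks, up to factors polylogarithmic in the number $n$ of private loads per zone. Take two zones joined by $m$ tie lines, with boundary voltages and costs quoted to $O(\log n)$ bits. A convex margin that treats all loads and signs alike suffices if and only if it lets any $\min\{n,\sqrt{nm\ln(1/\delta)}\}$ loads deviate by $\beta/\epsilon$. This holds for large $n$, $m\le n/32$, $\epsilon\le1$, and $0\le\delta\le\epsilon^2/n$. The margin is attained by a one-round, exponential-time algorithm whose cost is at most the robust optimum. The lower bound allows any number of rounds, and it holds even when each zone is radial and all costs are zero.

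## I. Introduction

In distributed optimal power flow (OPF), each zone of a grid keeps its own load data and negotiates only the state of its tie lines. The negotiation can reveal the loads. Differential privacy (DP) limits this leakage by randomizing the messages, but the result must still satisfy the power flow equations for the true loads.

Most guarantees in this area concern convex models. They include (i) private distributed algorithms for DC OPF, conic OPF, and general convex programs [1]–[4], and (ii) feasibility guarantees for convex programs solved by a trusted operator [5]. For the alternating current (AC) model, Mak et al. [6] perturb every load and then restore feasibility, so their dispatch is feasible for the obfuscated loads. Ryu and Kim [1] observe that their private subgradient method may end at an AC-infeasible point, and they close by asking for private algorithms for the AC model.

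We give such an algorithm and show that its guarantee is optimal in the worst case, up to logarithmic factors. We measure the price of privacy by a *margin*, which is a set of load perturbations. A protocol attains a margin if it finds a schedule that is feasible for the true loads and costs no more than the best schedule that is robust to those perturbations. This measure needs no convexity, Lipschitz constant, or constraint qualification. The right margin turns out to be the budget set of Bertsimas and Sim [7]. In the parameter range of the abstract, we settle three questions.

- *Can a private protocol return an exactly AC-feasible schedule?* Yes, on every network that has the margin, with one message per zone (Theorem 1).
- *Can more iterations reduce the worst-case margin?* Only by logarithmic factors. For $\delta=0$, adding Laplace noise to every load is optimal up to $O(\log n)$, even on a tree with one tie line (Theorem 2).
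- *Can a margin of another shape do better?* No symmetric convex margin can (Corollary 1).

The closest lower bounds are those for two-party DP [8], [9] and for private selection in local and federated models [10], [11]. The hard functions in [8], [9] depend jointly on both inputs. Here the feasibility of a zone depends only on its own loads and the schedule, and we need the joint dependence on $n$, $m$, $\epsilon$, and $\delta$.

We borrow several ideas. The algorithm uses distance to instability [12] and shrinks a set of candidate databases, as the median mechanism does [13]. The shrinking rule adapts Indyk's decomposition of $\ell_\infty$ [14]. The lower bound uses the set-disjointness argument of [15], codes as in [8], [16], Hadamard queries [17], score functions as in [18], and group privacy as in [19]. Encoding discrete choices in AC networks goes back to NP-hardness proofs [20], [21]. Our lower bound, however, holds against unlimited computation.

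Section II gives the model, Section III the algorithm, Section IV the lower bound, and Section V our conclusions. Longer proofs are in the appendices. We write $[k]=\{1,\dots,k\}$, $\operatorname{dist}$ for $\ell_1$ distance (infinite to the empty set), TV for total variation distance, and $I$ for mutual information in nats. We set $\ln(1/0)=\infty$. The letter $C$ denotes constants, which we do not optimize.

## II. Distributed AC Optimal Power Flow

We use the AC model of [1, Remark 1]. It consists of the power flow equations, convex quadratic generation costs, and limits on voltage magnitudes, angle differences, line flows, and generation. The buses are partitioned into $Z$ zones. Zone $z$ has a private vector $D_z$ of $n_z\ge1$ active loads in a public box $\mathcal D_z$. All other data are public.

A *schedule* $y$ assigns a voltage phasor to both ends of every tie line, and $y_z$ is the part on the tie lines of zone $z$. Let $F_z(y_z,D_z)$ be the least generation cost of the zone with these phasors fixed, and let it be $+\infty$ if the zone is infeasible. AC OPF is the problem
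$$\min_y\ \sum_z F_z(y_z,D_z).$$

Schedules and costs are quoted to finite precision. We fix a finite public menu $\mathcal Y$ of schedules and finite public sets $\mathcal C_z$ of cost levels. An *offer* of zone $z$ is a pair $o=(y_z,c)$ with $y\in\mathcal Y$ and $c\in\mathcal C_z$. The zone can *honor* it at load $x$ if $F_z(y_z,x)\le c$. Let $2^{B_z}$ be the number of offers. With $m_z$ tie lines and $b$-bit numbers, $B_z\le(4m_z+1)b$.

In a *protocol*, the zones and a coordinator exchange finitely many messages. Each message depends on the earlier messages, the sender's loads, and the sender's independent random coins. The transcript $\Pi$ consists of all messages, including the announced schedule.

**Definition 1 (Privacy).** A protocol is $(\epsilon,\delta)$-private if
$$\mathbb P_D\{\Pi\in E\}\le e^\epsilon\,\mathbb P_{D'}\{\Pi\in E\}+\delta$$
for every event $E$ and all profiles $D,D'$ that differ in one load by at most $\beta$. We put $\sigma:=\beta/\epsilon$.

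**Definition 2 (Margin).** For sets $\mathcal U_z\subseteq\mathbb R^{n_z}$ containing $0$, let $\mathrm{OPT}(\mathcal U;D)$ be the minimum of $\sum_zc_z$ over $y\in\mathcal Y$ and $c_z\in\mathcal C_z$ such that each zone can honor $(y_z,c_z)$ at every load in $(D_z+\mathcal U_z)\cap\mathcal D_z$. A protocol *attains the margin $\mathcal U$ with confidence $p$* if, whenever this value is finite, it announces with probability at least $p$ a schedule with
$$\sum_zF_z(y_z,D_z)\le \mathrm{OPT}(\mathcal U;D).$$

Such a schedule satisfies the AC and consensus constraints exactly. The budget set [7] with deviation $w$ and budget $\Gamma$ is
$$\mathcal U(w,\Gamma):=\{\Delta:\ \|\Delta\|_\infty\le w,\ \|\Delta\|_1\le\Gamma w\}.$$

## III. Differentially Private Control

*1) Motivating Example (Infeasibility):* Take a zone with one load $D$ and a generator with range $[0,g]$. Its feasible imports form the interval $[D-g,D]$, so the loads $D$ and $D+2g$ share no feasible import. An $(\epsilon,0)$-private protocol that is feasible with probability $2/3$ on both must have $\epsilon\lceil2g/\beta\rceil\ge\ln2$. For small $\epsilon$, a margin of order $\sigma$ is therefore unavoidable.

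With $n$ loads, a zone can publish noisy loads and accept only the schedules that are feasible throughout a box around them. This requires robustness to all $n$ loads deviating at once. The question is how many simultaneous deviations are really needed.

*2) Differential Privacy in Offer Lists:* Each zone will publish a list of offers. To go beyond the box, it builds a synthetic load whose distance to failure is nearly correct for every offer. The construction rests on a covering lemma. Given real functions $a_o$, the *spread* of a set is the largest value of $|a_o(x)-a_o(x')|$ over all $o$ and all $x,x'$ in the set.

**Lemma 1.** Let $N\ge2$ be an integer, $\tau>0$, and $H=\lceil\log_2\log_2(4N)\rceil$. For at most $N$ functions on a finite nonempty set $S$, there is a family $\mathrm{Cov}(S)$ of at most $16N^4$ nonempty subsets of $S$ such that

1. every nonempty subset of $S$ with spread at most $\tau$ lies in a member, and
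2. every member has size at most $|S|/N$ or spread at most $(2H+2)\tau$.

*Proof.* See Appendix A. ∎

Fix $\epsilon\in(0,1]$, $\delta\in[0,1/2]$, and a failure probability $\gamma\in(0,1)$. Omitting the zone index, define
$$N=\max\{2^B,\lceil8n^2/\gamma\rceil\},\qquad K=\ln N,$$
$$w=4\sigma\ln(2n/\gamma),\qquad \Gamma=\min\big\{n,\ C\sqrt{nK\ln(1/\delta)}\,\ln K\big\},\tag{1}$$
where $C\ge2$ is a sufficiently large absolute constant. When $\Gamma<n$, also define
$$T=1+\Big\lfloor\frac{n\ln n}{K}\Big\rfloor,\quad \epsilon_0=\frac{\epsilon}{4\sqrt{2T\ln(1/\delta)}},\quad \tau=\frac{56\beta K}{\epsilon_0},\quad r=(4H+6)\tau.$$

**Algorithm 1 (DP Offer Lists).** Every zone runs steps 1–6 independently.

1. Draw $\tilde D=D+\xi$, where $\xi$ has independent Laplace entries of scale $2\sigma$. Let $\mathcal B=\tilde D+[-w/2,w/2]^n$.
2. For each offer $o$, let $\mathcal E_o$ be the set of loads in $\mathcal B\cap\mathcal D$ at which $o$ cannot be honored.
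3. If $\Gamma=n$, list the offers with $\mathcal E_o=\emptyset$ and skip steps 4–6.
4. Set $a_o(x)=\min\{r,\operatorname{dist}(x,\mathcal E_o)\}$. Divide $\mathcal B$ into $n^n$ equal cubes, and let $S$ be the set of their centers.
5. Repeat $T$ times: replace $S$ by a member $S'\in\mathrm{Cov}(S)$ drawn with probability proportional to $\exp(\epsilon_0s(S')/(2\beta))$, where $s(S')=\min\{\tau/2,\operatorname{dist}(D,S\setminus S')\}$.
6. Let $\hat D$ be the lexicographically first point of $S$. List the offers with $a_o(\hat D)\ge r/2$.
7. The coordinator minimizes $\sum_zc_z$ over $y\in\mathcal Y$ and listed offers $(y_z,c_z)$. It announces a minimizer if there is one.

The list is determined by $(\tilde D,\hat D)$, so a zone needs to send only these two vectors.

**Theorem 1.** On every network, Algorithm 1 is $(\epsilon,\delta)$-private and attains the margin $(\mathcal U(w_z,\Gamma_z))_z$ given by (1) with confidence $1-Z\gamma$. For every load profile, it announces an infeasible schedule with probability at most $Z\gamma$.

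*Proof.* See Appendix B. ∎

**Remark 1 (Sure feasibility).** For $\delta>0$, run the algorithm with $\delta/2$ in place of $\delta$ and with $\gamma=\delta/8$. Each zone can check whether its list has properties (a) and (b) of Appendix B. If not, it sends the exact list of offers it can honor. This changes the law of its message by at most $\gamma$ in TV. The protocol then attains the margin with confidence $1$. It remains $(\epsilon,\delta)$-private because $\delta/2+(1+e)\gamma\le\delta$.

**Remark 2.** The proof uses no structure of $F_z$. It therefore covers the relative load changes of [1] when applied to the logarithms of positive loads. The algorithm takes exponential time and solves nonconvex subproblems exactly.

## IV. Necessity of the Margin

*1) Lower Bound:* Define
$$\Gamma^*:=\min\big\{n,\sqrt{nm\ln(1/\delta)}\big\}.$$
Let $\mathcal N_{h,G}(D)$ be the set of admissible profiles in which, in each zone, at most $G$ loads differ from $D$ by more than $h$.

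**Theorem 2.** There is an absolute constant $C$ with the following property. Let $n\ge C$, $1\le m\le n/32$, $\epsilon\in(0,1]$, and $0\le\delta\le\epsilon^2/n$. Put
$$(h,G)=\begin{cases}(\sigma/C,\ n/80),&\delta=0,\\ (\sigma/(\ln n)^C,\ \Gamma^*/\ln n),&\delta>0.\end{cases}$$
There is a two-zone AC network with $m$ tie lines, $n$ private loads per zone, at most $n^C$ buses, and zero costs, in which each zone is a tree. There are also a menu of at most $n^{2m}$ schedules and a random load profile $D$ such that:

1. Almost surely, some schedule in the menu is feasible for **every** profile in $\mathcal N_{h,G}(D)$.
2. For every $(\epsilon,\delta)$-private protocol, the probability of announcing a schedule that is feasible for **at least one** profile in $\mathcal N_{h,G}(D)$ is at most $1/2$. The protocol need not use the menu.

*Proof.* See Appendix C. ∎

Part 2 rules out even schedules that become feasible after limited load shedding. Since the costs are zero, these instances have no duality gap.

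The proof gives each tie line many operating modes, of which only one suits both zones. Finding that mode requires a constant amount of information about a typical mode. We store the modes in the loads so that the suitable one survives many load changes, while privacy allows too little information to leak.

*2) From Linear Systems to AC Networks:* The following lemma supplies the network.

**Lemma 2.** Consider constraints
$$\underline g_k\le d_k-\sum_iA_{ki}x_i\le\overline g_k$$
with $A\ge0$ and $x_i\in[0,1]$, where some variables are required to be binary. There is a lossless AC network with a bus $i$ for each variable, in which the $d_k$ are active loads, with these properties:

1. In every feasible state, $x_i=\chi(|V_i|)$ solves the system, for a fixed function $\chi$.
2. Every solution arises from a feasible state in which the voltages at bus $i$ and its neighbors depend only on $x_i$.
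3. The graph is the variable–constraint incidence graph with each edge subdivided, plus a pendant path at each binary variable.

All voltage magnitudes lie in $[1,1.05]$.

*Proof.* Constraint bus $k$ has $|V_k|=1$, active load $d_k$, active generation in $[\underline g_k,\overline g_k]$, and ample reactive generation. Variable bus $i$ has $|V_i|^2\in[1,45/41]$ and ample generation of both kinds. Here "ample" means that the limits never bind, and the same applies to all limits not specified.

If $A_{ki}>0$, join $i$ to $k$ by two lines in series, each of reactance $9/(41A_{ki})$. The middle bus has voltage magnitude $1$ and no injection. Write its voltage as $V_ke^{\mathbf i\phi}$ and impose $\phi\in[0,\pi/4]$. Conservation of current makes this voltage equal to $(V_i+V_k)/2$. Hence
$$V_i=V_k(2e^{\mathbf i\phi}-1),\qquad |V_i|^2=5-4\cos\phi.$$
All paths leaving $i$ therefore share the same $\phi$, with $\cos\phi\ge40/41$. The number $x_i:=(41/9)\sin\phi\in[0,1]$ is a function of $|V_i|$. The path delivers active power $A_{ki}x_i$ to bus $k$, so the active balance at $k$ is the $k$th constraint.

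To make $x_i$ binary, add the constraint $2x_i+s=1$. The term $s$ comes through a path with coefficient $1$ from a new bus with $|V|^2=45/41$, and on this path we allow $\phi\in[-\pi/4,\pi/4]$. Then $s=\pm1$.

Conversely, given a solution, put voltage $1$ at every constraint bus, $e^{\mathbf i\phi}$ at the middle buses, and $2e^{\mathbf i\phi}-1$ at the variable buses. This state is feasible. ∎

**Remark 3.** The radial zones of Theorem 2 have reactances spanning an exponential range, as in the subset-sum construction of [20]. If meshed zones are allowed, Appendix C gives the same conclusion with all reactances between $n^{-C}$ and $n^C$, in units where $\sigma=1$.

*3) Characterization:* Call a set *symmetric* if it is invariant under permutations and sign changes of the coordinates. Fix $b_0\ge2$. Consider the class of two-zone networks with $n$ private loads per zone, $m$ tie lines, and $B_z\le b_0m\log_2n$. Both zones use the same margin, and the confidence is $2/3$.

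**Corollary 1.** Let $n,m,\epsilon,\delta$ be as in Theorem 2, and let $\mathcal U\subseteq\mathbb R^n$ be nonempty, convex, and symmetric. For a constant $C$ depending only on $b_0$:

1. If $\mathcal U\supseteq(\ln n)^{C}\,\mathcal U(\sigma,\Gamma^*)$, then every network in the class has an $(\epsilon,\delta)$-private protocol attaining $\mathcal U$.
2. If every network in the class has such a protocol, then $\mathcal U\supseteq(\ln n)^{-C}\,\mathcal U(\sigma,\Gamma^*)$.

*Proof.* Part 1 is Theorem 1 with $\gamma=1/6$, for which $K=O(m\ln n)$.

For part 2, suppose that every vector of $\mathcal U$ has at most $G$ entries exceeding $h$ in absolute value. On the instances of Theorem 2, with $\mathcal C_z=\{0\}$, we then have $\mathrm{OPT}(\mathcal U;D)=0$. Yet no private protocol is feasible with probability $2/3$, a contradiction.

So some vector of $\mathcal U$ has $\lfloor G\rfloor+1$ such entries. By symmetry and convexity, $\mathcal U$ contains all vectors with $\lfloor G\rfloor+1$ entries $\pm h$ and zeros elsewhere. Their convex hull contains $\mathcal U(h,G)$. ∎

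In particular, for every $1\le p\le\infty$, the smallest sufficient $\ell_p$ ball has radius $\sigma(\Gamma^*)^{1/p}$, up to factors polylogarithmic in $n$. For $\delta=0$, the same proof shows that $\mathcal U$ must contain a box of width $\Omega(\sigma)$, while a box of width $O(\sigma\log n)$ suffices.

**Remark 4 (Trusted operator).** An operator who sees all loads needs only an $\ell_1$ ball of radius $r=O(\sigma(1+\sum_zB_z))$. For a consistent tuple $o$ of offers, let $d(o)$ be the least distance, over zones, from $D_z$ to a load at which its offer fails, capped at $r$. Apply the exponential mechanism to the score $\min\{d(o),\,r-\max d(o')\}$, where $o'$ ranges over cheaper tuples and an empty maximum is $0$. The cheapest tuple with $d(o)\ge r/2$ scores at least $r/2$, and every tuple with a positive score meets Definition 2.

With one tie line, the required $\ell_1$ radius is thus $O(\sigma\log n)$ with a trusted operator and $\Omega(\sigma n)$ without one, under pure privacy.

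## V. Conclusion

We determined, up to logarithmic factors, the worst-case load margin under which private distributed AC OPF can be solved with exact feasibility. It is a budget set, and one round of messages attains it. The lower bound concerns information-theoretic privacy on specially built networks, so it does not exclude cryptographic protocols or smaller margins on particular grids. Two questions remain: which physical assumptions permit a smaller margin, and when a budget below $n$ can be attained efficiently.

## Appendix A: Proof of Lemma 1

For $S'\subseteq S$, put $X=4N^2|S'|/|S|$. We show by induction on $|S'|$ that at most $\max\{1,X^2\}$ sets with property 2 suffice to give property 1 for all subsets of $S'$. Empty sets are discarded. If $|S'|\le|S|/N$, take $S'$ itself. Otherwise $X>4N$.

Let $\mu_o$ be a median of $a_o$ on $S'$, and consider the at most $2N$ functions $u=\pm(a_o-\mu_o)$. Let $p_i(u)$ be the fraction of $S'$ on which $u>i\tau$. Then $p_0(u)\le1/2$.

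*Case 1: some $u$ and $0\le i<H$ satisfy $p_{i+1}\ge\max\{p_i^2,1/(4N)\}$.* A set of spread at most $\tau$ lies in $\{u>i\tau\}$ or in $\{u\le(i+1)\tau\}$. These are proper subsets of $S'$, of fractions $p_i$ and $1-p_{i+1}$, both at least $1/(4N)$. By induction they need at most
$$X^2\big(p_i^2+(1-p_{i+1})^2\big)\le X^2\big(p_{i+1}+1-p_{i+1}\big)=X^2$$
sets.

*Case 2: otherwise.* Induction on $i$ gives $p_i(u)\le\max\{2^{-2^i},1/(4N)\}$, so $p_H(u)\le1/(4N)$ for all $u$. The set $S_{\rm far}$ on which some $u$ exceeds $H\tau$ therefore has at most $|S'|/2$ points.

A set of spread at most $\tau$ lies in $S_{\rm far}$ or in the set on which every $u$ is at most $(H+1)\tau$. The latter has spread at most $(2H+2)\tau$. Hence $1+\max\{1,X^2/4\}\le X^2$ sets suffice.

Taking $S'=S$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

*Privacy.* A load affects only its own zone's message. Step 1 is the Laplace mechanism and is $(\epsilon/2,0)$-private.

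Given $\tilde D$ and the earlier draws, $\mathrm{Cov}(S)$ does not depend on $D$, and each score $s(S')$ has sensitivity $\beta$. Each draw in step 5 is thus an $(\epsilon_0,0)$-private exponential mechanism [22, Theorem 3.10]. By advanced composition [22, Theorem 3.20], the $T$ draws are $(\epsilon',\delta)$-private with
$$\epsilon'=\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1)\le\frac\epsilon4+\frac{\epsilon^2}{16\ln(1/\delta)}\le\frac\epsilon2.$$
The remaining steps are post-processing.

*Accuracy.* We show that, with probability at least $1-\gamma$, a zone's list has two properties:

- (a) every listed offer can be honored at $D$;
- (b) every offer that can be honored throughout $(D+\mathcal U(w,\Gamma))\cap\mathcal D$ is listed.

The theorem then follows from step 7 and a union bound over the zones.

The Laplace tail gives $D\in\mathcal B$ with probability at least $1-\gamma/2$. Assume this. Every point of $\mathcal B$ is then within $w$ of $D$ in $\ell_\infty$. This proves (a) and (b) when $\Gamma=n$.

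Now let $\Gamma<n$. Then $K<n$, so $KT\le n\ln(en)$ and
$$\tau\le224\,\sigma\sqrt{2nK\ln(en)\ln(1/\delta)}.$$
Since $w\ge\sigma\sqrt{\ln(en)}$ and $H=O(\ln K)$, we have $r\le\Gamma w$ once $C$ is large enough.

Let $x^*$ be the center of a cube containing $D$. Then $\|x^*-D\|_1\le w/2\le2\sigma K\le\tau/4$. Suppose that $x^*\in S$ before a draw. Each $a_o$ is $1$-Lipschitz in $\ell_1$, so the points of $S$ within $\tau/2$ of $D$ form a nonempty set of spread at most $\tau$. By Lemma 1, some member of $\mathrm{Cov}(S)$ contains them all and has score $\tau/2$. The probability of drawing a score of at most $\tau/4$ is therefore at most
$$16N^4e^{-\epsilon_0\tau/(8\beta)}=16N^{-3}\le1/N.$$
Any member with a larger score contains $x^*$. As $T\le n^2$, the point $x^*$ survives all draws except with probability $T/N\le\gamma/8$.

Since $N^T>n^n$, the draws cannot all shrink $S$ by a factor $N$. So the final $S$ has spread at most $(2H+2)\tau$, and for every $o$,
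$$|a_o(\hat D)-a_o(D)|\le(2H+2)\tau+\tau/4<r/2.$$

A listed offer has $a_o(D)>0$, so $D\notin\mathcal E_o$. This proves (a). For an offer as in (b), every $x\in\mathcal E_o$ has $\|x-D\|_\infty\le w$ and hence $\|x-D\|_1>\Gamma w\ge r$. Thus $a_o(D)=r$ and the offer is listed. ∎

## Appendix C: Proof of Theorem 2

Notation in this appendix is independent of Section III. Let $L$ be a large absolute integer, fixed in Steps 6 and 7, and let $n$ be large in terms of $L$. It suffices to prove the theorem with larger values of $h$ and $G$.

### 1) Parameters

Set
$$n'=\lfloor n/m\rfloor,\quad \nu=\lceil L\epsilon\rceil,\quad \kappa=\lfloor\nu/(L\epsilon)\rfloor,\quad A=\lceil8\sqrt{\ln n}\rceil.$$
Then $1/(2L)\le\epsilon\kappa\le\nu/L\le1$. Let $q=2^{4b\nu}$, with $b$ and the other parameters chosen as follows.

- If $\delta=0$, let $b=1$, $\ell=n'$, $k=1$, and $\rho=1$.
- If $\delta>0$, let $b=\lceil\log_2(2A^2+1)\rceil$ and $\ell=\min\{n',\lfloor\ln(\epsilon/\delta)/(4\ln q)\rfloor\}$. Let $k$ be the largest power of two not exceeding $n'/\ell$, and let $\rho=\sqrt k/(4A)$.

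In both cases put
$$M=\nu\ell,\qquad N=kM,\qquad h=\frac{\kappa\beta}{3q}\ge\frac{\sigma}{6Lq},\qquad G=\frac{m\ell\rho}{40}.$$

If $\delta=0$, then $q\le2^{4L}$ and $G\ge n/80$. If $\delta>0$, then $q\le(\ln n)^{O(L)}$ and $\epsilon/\delta\ge\max\{n,\delta^{-1/2}\}$. Hence $\ell\ge1$ and $\ell\ge\min\{n/(2m),\ln(1/\delta)/(16\ln q)\}$, which gives
$$G\ge\frac{\sqrt{\ell nm}}{320A}\ge\frac{\Gamma^*}{1280A\sqrt{\ln q}}\ge\frac{\Gamma^*}{\ln n}.$$
So $h$ and $G$ are as large as required. Also $16\le N\le Ln/m$.

### 2) The Random Loads

For each tie line, each zone holds a $k\times M$ array of $b$-bit entries. Each row is stored in $\ell$ loads by a code.

Choose an $\mathbb F_2$-linear map from rows to $\{0,\dots,q-1\}^\ell$, with symbols viewed as bit strings, such that distinct rows differ in more than $\ell/2$ symbols. Such a map exists. Under a random linear map, a nonzero row has at least $\ell/2$ zero symbols with probability at most $2^\ell q^{-\ell/2}$. There are fewer than $q^{\ell/4}$ nonzero rows, and $q\ge16$.

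Symbol $t$ is stored as the load $3h(t+1/2)$. Unused loads store the symbol $0$. The public box is $[0,3hq]^n=[0,\kappa\beta]^n$.

The arrays of different tie lines are independent and are generated as follows. There are $N$ *modes*. Each mode $j$ independently receives a uniform owner $\omega_j\in\{1,2\}$. The owner's *level* $\theta^{\omega_j}_j$ is uniform on $\{0,1\}$ if $\delta=0$, and uniform on $[0,1]$ if $\delta>0$. The other zone's level is $0$. This is the *null* law. In the *planted* law, we also choose a uniform mode $J$ and set both of its levels to $1$.

Each zone turns its levels $\theta$ into an array.

*If $\delta=0$,* the single row is $\theta$. A mode is *open* in an array if its entry is $1$, and *closed* if it is $0$.

*If $\delta>0$,* index the modes by $(i,\lambda)\in[k]\times[M]$. Let $W$ be an orthogonal $k\times k$ matrix with entries $\pm1/\sqrt k$. Draw independent $\zeta_j$ with density $\varphi(x)\propto(1-64x^2)_+^5$, so that $|\zeta_j|\le1/8$. Define the columns
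$$X^\lambda=W^{\top}\big(\theta^\lambda-\tfrac14\mathbf 1+\zeta^\lambda\big).$$
The array $\hat X$ is obtained by clipping each entry to $[-A,A]$ and rounding it, independently and without bias, to a neighboring multiple of $1/A$. In any array with such entries, mode $(i,\lambda)$ is *open* if $(W\hat X^\lambda)_i\ge1/2$, and *closed* if $(W\hat X^\lambda)_i\le0$. Changing one row changes this quantity by at most $2A/\sqrt k$.

In both cases,
$$\text{opening a closed mode requires changing at least }\rho\text{ rows.}\tag{2}$$

Call a planted outcome *good* if, for every tie line, $J$ is open in both zones and every other mode is closed in at least one zone. For $\delta=0$ this always holds.

For $\delta>0$, it holds if nothing is clipped and rounding changes each $(WX^\lambda)_i$ by at most $1/8$. Given $J$, the unplanted levels of a zone are independent with mean $1/4$. Hoeffding's inequality bounds each clipping probability by $2e^{-(A-1)^2}$ and each rounding failure by $2e^{-A^2/32}$. Both are at most $2n^{-2}$, and there are $4mN\le4Ln$ events. So the outcome is good with probability at least $0.9$.

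The profile $D$ of the theorem has the planted law conditioned on a good outcome.

### 3) The Network

Number the modes $0,\dots,N-1$. The zones share integer variables $j_1,\dots,j_m$ in this range. Each zone also has integer digits $t_l\in[0,q-1]$ subject to
$$0\le D_{zl}-3ht_l\le3h.\tag{3}$$
Digits exist for every admissible load. If a load is within $h$ of a stored value, its digit is the stored symbol. Each zone imposes the following condition.

> (F) There are $m$ arrays such that $j_i$ is open in the $i$th array for every $i$, and their encoding differs from $t$ in at most $G$ positions.

A NAND circuit of size $\mathrm{poly}(n)$ checks (F), with the arrays as additional binary inputs. We write it as linear equations with nonnegative integer coefficients:

- A gate $x_3=\mathrm{NAND}(x_1,x_2)$ becomes $x_1+x_2+2x_3+x_4=3$, with a new binary variable $x_4$.
- The output is set to $1$.
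- The numerical inputs are read through the expansions $t_l+\sum_e2^ex_e=q-1$ and $j_i+\sum_e2^ex_e=N-1$, each with its own binary variables. These also enforce integrality.

Rescale the variables to $[0,1]$ and apply Lemma 2 to the combined system of both zones. Put the bus of $j_i$ in zone 1. This variable occurs in one constraint of zone 2, and we put the middle bus of that path in zone 2. There are then exactly $m$ tie lines, and a feasible schedule determines $j_1,\dots,j_m$. Property 2 of Lemma 2 supplies a menu of $N^m\le n^{2m}$ schedules. This is the meshed network of Remark 3.

To make the zones radial, first add a second copy of each expansion, with fresh binary variables. For $j_i$, do so in zone 1 only. The copies enforce integrality, so the residuals of the original expansion, gate, and output equations are integers.

Let the integer $\Lambda$ exceed all possible absolute residuals. In each zone, replace these original equations by their sum with weights $1,\Lambda,\Lambda^2,\dots$. Successive reduction modulo $\Lambda$ shows that the sum vanishes only if every residual does. The incidence graph of each zone is now a tree centered at the summed equation, with (3) and the copied expansions attached to single variables.

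*Proof of part 1.* For a profile in $\mathcal N_{h,G}(D)$, the digits of each zone differ from the true encoding in at most $G$ positions. The planted modes therefore satisfy (F), with the true arrays as witnesses.

*Reduction of part 2.* Suppose that $j_1,\dots,j_m$ are feasible for some profile in $\mathcal N_{h,G}(D)$. In each zone, the encodings of the witness arrays and the true arrays differ in at most $2G$ positions. So the arrays differ in at most $4G/\ell=m\rho/10$ rows. By (2), at most $m/10$ of the chosen modes are closed in that zone. On a good outcome, at least $0.8m$ of the chosen modes are therefore planted.

We will prove that, under the unconditioned planted law, the mode $\hat j$ announced for any one tie line satisfies
$$\mathbb P\{\hat j=J\}\le0.28.\tag{4}$$
Here $\hat j=0$ if the schedule encodes no mode. Markov's inequality then bounds the probability in part 2 by $0.28/(0.8\cdot0.9)<1/2$. To prove (4), fix the loads that belong to all other tie lines.

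### 4) Leakage of One Row

**Lemma 3.** Suppose that one row of one zone is random and that all other loads are independent of it. Then $I(\text{row};\Pi)\le2M/L$.

*Proof.* Conditioning on independent variables can only increase the mutual information, so we may fix the other loads. Let $P_x$ be the law of $\Pi$ when the row is $x$, and fix a row $x_0$. Any two encodings are joined by at most $\ell\kappa$ steps, each changing one load by at most $\beta$. Iterating Definition 1 gives
$$P_x(E)\le e^{M/L}\big(P_{x_0}(E)+\ell\kappa\delta\big).$$
Every $P_x$ is therefore dominated by the measure $e^{M/L}P_{x_0}+\sum_x(P_x-e^{M/L}P_{x_0})_+$, whose mass is at most $e^{M/L}(1+q^\ell\ell\kappa\delta)$. The logarithm of this mass bounds the relative entropy of each $P_x$ from the normalized measure, and hence bounds the mutual information. Finally, for $\delta>0$,
$$q^\ell\ell\kappa\delta\le q^{2\ell}\delta/\epsilon\le\sqrt{\delta/\epsilon}\le n^{-1/2}\le1/L.\qquad∎$$

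### 5) From One Zone to Both

Let $P_j^{a,a'}$ be the joint law of $(\omega_{-j},\Pi)$ when mode $j$ has levels $(a,a')$ and the other modes follow the null law. With $t$ ranging over the possible levels, put
$$\eta_j=\sup_t\max\big\{\mathrm{TV}(P_j^{t,0},P_j^{0,0}),\ \mathrm{TV}(P_j^{0,t},P_j^{0,0})\big\},\qquad \eta=\frac1N\sum_j\eta_j.$$

**Lemma 4.** $\mathbb P\{\hat j=J\}\le1/N+\eta+2\sqrt\eta$.

*Proof.* This is the cut-and-paste argument of [15]. Given $\omega_{-j}$ and $(a,a')$, the inputs of the two zones are independent. The density of the transcript is then a product of a factor depending on $a$ and a factor depending on $a'$. The affinity $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ therefore satisfies
$$\mathrm{Aff}(P_j^{0,0},P_j^{1,1})=\mathrm{Aff}(P_j^{1,0},P_j^{0,1})\ge1-\mathrm{TV}(P_j^{1,0},P_j^{0,1})\ge1-2\eta_j.$$
Since $\mathrm{TV}\le\sqrt{2(1-\mathrm{Aff})}$, we get $\mathrm{TV}(P_j^{0,0},P_j^{1,1})\le2\sqrt{\eta_j}$.

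The null law is a mixture of the laws $P_j^{t,0}$ and $P_j^{0,t}$, so it is within $\eta_j$ of $P_j^{0,0}$. Thus
$$P_j^{1,1}\{\hat j=j\}\le\mathbb P_{\rm null}\{\hat j=j\}+\eta_j+2\sqrt{\eta_j}.$$
Average over $j$ and use concavity of the square root. ∎

Since $N\ge16$, inequality (4) follows once $\eta\le0.01$. We bound the terms of zone 1. Those of zone 2 are symmetric.

### 6) The Case $\delta=0$

Here $N=M$. Under the null law and given $\omega$, the bits $\theta^1_j$ are independent of each other and of zone 2. Lemma 3 gives
$$\sum_jI(\theta_j^1;\Pi\mid\omega)\le I(\theta^1;\Pi\mid\omega)\le2N/L.$$
Zone 1 owns $j$ with probability $1/2$, and then $\theta^1_j$ is a fair bit. By Pinsker's inequality, the $j$th term is at least $\frac14\mathrm{TV}(P_j^{1,0},P_j^{0,0})^2$. Hence $\eta\le2\sqrt{8/L}$, which is at most $0.01$ for large $L$.

### 7) The Case $\delta>0$

First fix all levels $\theta$ of both zones, and consider the array $X$ of zone 1. Let $\psi=-\varphi'/\varphi$ and $\Psi_j=\psi(\zeta_j)$. Then $\mathbb E\Psi_j=0$, and $c_4:=\mathbb E\Psi_j^4$ is a finite absolute constant because $\psi^4\varphi$ is bounded. Define
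$$e_j(\theta)=\mathbb E\,\big|\mathbb E[\Psi_j\mid\Pi]\big|.$$
We claim that, for every $\theta$,
$$\frac1N\sum_je_j(\theta)\le(6c_4)^{1/4}(4/L)^{1/8}.\tag{5}$$

Let $X_{-l}$ denote all entries outside row $l$, and put $\iota_{l\lambda}=I(X^\lambda_l;\Pi\mid X_{-l})$. The columns of $X$ are independent. So, given $X_{-l}$, the entries of row $l$ are independent of each other and of all loads that do not encode this row. Lemma 3 and data processing give
$$\sum_\lambda\iota_{l\lambda}\le2M/L\quad\text{for every }l.\tag{6}$$

The column $X^\lambda$ has density
$$f(x)=\prod_i\varphi\big((Wx)_i-\theta^\lambda_i+\tfrac14\big),$$
which is continuously differentiable with compact support. Put $R_{l\lambda}=(W^\top\Psi^\lambda)_l$, which equals $-\partial_lf/f$ evaluated at $X^\lambda$. Since $\int\partial_lf\,dx_l=0$, we have $\mathbb E[R_{l\lambda}\mid X_{-l}]=0$. Independence of the $\Psi_j$ gives $\mathbb ER_{l\lambda}^4\le3c_4$.

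Fix $l$ and $\lambda$, and write $R=R_{l\lambda}$ and $\bar R=\mathbb E[R\mid\Pi]$. Let $P$ be the law of $(X_{-l},X_l^\lambda,\Pi)$. Let $Q$ be the law obtained by redrawing $X_l^\lambda$ from its conditional law given $X_{-l}$, independently of $\Pi$. We use three facts:

- The integral of $R\bar R$ under $Q$ is zero.
- $R$ and $\bar R$ have the same marginal laws under $P$ and $Q$, and their fourth moments are at most $3c_4$.
- Pinsker's inequality gives $\int d|P-Q|\le\sqrt{2\iota_{l\lambda}}$.

By the Cauchy–Schwarz inequality,
$$\mathbb E\bar R^2=\int R\bar R\,d(P-Q)\le\Big(\int R^2\bar R^2\,d(P+Q)\Big)^{1/2}\Big(\int d|P-Q|\Big)^{1/2}\le\sqrt{6c_4}\,(2\iota_{l\lambda})^{1/4}.$$
Because $W$ is orthogonal,
$$\sum_j\mathbb E\big(\mathbb E[\Psi_j\mid\Pi]\big)^2=\sum_{l,\lambda}\mathbb E\bar R_{l\lambda}^2.$$
Together with (6) and Jensen's inequality, this proves (5).

Given $X$ and the levels of zone 2, the law of $\Pi$ does not depend on the levels of zone 1. Differentiating the density of $X$ therefore gives, for every event $E$,
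$$\Big|\frac{\partial}{\partial\theta^1_j}\mathbb P_\theta\{\Pi\in E\}\Big|=\big|\mathbb E[\Psi_j\mathbf 1_{\{\Pi\in E\}}]\big|\le e_j(\theta).$$
Integrate in $\theta_j^1$ with $\theta_j^2=0$, and average over the other modes. Under the null law, given $\omega_j=1$, the level $\theta_j^1$ is uniform on $[0,1]$ and $\theta_j^2=0$. Hence
$$\sup_t\mathrm{TV}(P_j^{t,0},P_j^{0,0})\le\mathbb E_{\rm null}[e_j(\theta)\mid\omega_j=1]\le2\,\mathbb E_{\rm null}\,e_j(\theta).$$
Applying (5) to both zones gives $\eta\le4(6c_4)^{1/4}(4/L)^{1/8}$, which is at most $0.01$ for a large absolute $L$. This proves (4) and the theorem. ∎
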